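\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Skew}{\mathrm{Skew}}
\newcommand{\Eu}{\mathcal{D}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\DeclareMathOperator{\csch}{csch}
\DeclareMathOperator{\sech}{sech}

\title{Variability of drift-diffusion decision times:\\
biased starting points and convex order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the pure drift-diffusion model with thresholds $\pm z$ and starting
point $x_0=0$, Srivastava, Holmes and Simen proved that the coefficient
of variation (CV) of decision time decreases with the drift and stays
below that of the single-threshold (Wald) model. They left biased
starting points open. Taking the drift to point toward $+z$, we prove
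both properties for every $x_0$ when decision time is conditioned on the
response, and we show that the conditional skewness exceeds the CV by
the optimal factor $15/7$. The unconditional CV decreases over all
positive drifts if and only if $x_0\le0$. We give an exact criterion for
it to obey the Wald bound, and verify the criterion for $x_0\ge-z/3$. We
then pass from the CV to all convex functions of the mean-normalized
time of correct decisions. This variable decreases in convex order over
all positive drifts if and only if
$x_0/z\le2\sqrt{15/\pi^2-1}-1\approx0.442$, and it is dominated in convex
order by its Wald counterpart when $x_0\ge-z/3$.

\vspace{0.3cm}
\textbf{Classification:} Decision theory

\textbf{Running title:} Variability of decision times
\end{abstract}

\section{Introduction}

This paper concerns the relative variability of the decision times (DTs)
generated by the pure drift-diffusion model (DDM)
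\begin{equation}\label{e.ddm}
dx=a\,dt+\sigma\,dW,\qquad x(0)=x_0\in(-z,z).
\end{equation}
Here $x(t)$ is the evidence favoring one of two alternatives, $W$ is a
standard Wiener process, and $a,\sigma>0$ are constants. The DT is the
first time $\tau$ at which $|x|=z$. An exit at $+z$ counts as a correct
response and an exit at $-z$ as an error. See \cite{Rat78,Bog06} for the
role of this model in psychology.

Means and variances of $\tau$ are given in \cite{Wag05,Gra09}.
Srivastava, Holmes and Simen \cite{SHS} computed the first three
conditional and unconditional moments and proved the following
\cite[Proposition~5.1]{SHS}. If $x_0=0$, the coefficient of variation
(CV) of $\tau$ decreases from $\sqrt{2/3}$ as $az/\sigma^2$ grows, and it
is smaller than the CV of the model with no lower threshold. Their proof
compares Taylor series in one variable. They remarked that an analogue
for $x_0\ne0$ appears hard to prove, and explored that case by plots and
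limits.

Other results compare DTs that have not been divided by their means. For
$x_0=0$, $\tau$ decreases stochastically with the drift \cite{EPR,GM},
and likelihood-ratio comparisons between starting points and between
exit sides are treated in \cite{NV}. Bakhtin \cite{Bak} showed that
conditioned exit times of one-dimensional diffusions have positive
skewness. These statements do not control the CV, and we know of no
extension of the proposition of \cite{SHS} to biased starting points.

We extend it in two directions. Proposition~\ref{p.cond} proves it for
the conditional CVs at every starting point. Proposition~\ref{p.unc}
gives necessary and sufficient conditions for each of its two assertions
to hold for the unconditional CV. Proposition~\ref{p.cx} replaces the CV
of correct decisions by the convex order. It finds the exact range of
starting points on which monotonicity survives, and proves the
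single-threshold bound for $x_0\ge-z/3$. This strengthens the result of
\cite{SHS} even at $x_0=0$. The results are collected in
Table~\ref{t.sum}, and the proofs are in the Appendices.

\subsection*{Notation and units}

As in \cite{SHS}, let $k_z=az/\sigma^2$, $k_x=ax_0/\sigma^2$ and
$\beta=x_0/z\in(-1,1)$. The normalized distances from the starting point
to the two thresholds, and their sum, are
\[
u=k_z-k_x,\qquad v=k_z+k_x,\qquad L=u+v=2k_z .
\]
Time is measured in units of $\sigma^2/a^2$ unless we say otherwise.
Raising $a$ alone raises $k_z$ at fixed $\beta$, and we write
$\Eu=u\partial_u+v\partial_v$ for $k_z\,\partial/\partial k_z$ at fixed
$\beta$. Subscripts $+$ and $-$ indicate conditioning on correct
responses and on errors. For a variable with cumulants $\kappa_n$ we have
$\CV^2=\kappa_2/\kappa_1^2$ and $\Skew/\CV=\kappa_1\kappa_3/\kappa_2^2$.
We shall often use
\[
g(y)=y\coth y,\qquad \varphi(y)=g(y)+y=\frac{2y}{1-e^{-2y}},\qquad
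h(y)=y^2\csch^2y=\varphi(y)\varphi(-y).
\]
The function $\varphi$ is positive and increasing on $\mathbb R$, with
$\varphi(0)=1$.

\section{The single-threshold DDM}

Without the lower threshold, the DT $\tau_W$ has the Wald distribution,
with $\E e^{-\alpha\tau_W}=\exp[u(1-\sqrt{1+2\alpha})]$. Hence
\begin{equation}\label{e.wald}
\E\tau_W=\Var\,\tau_W=u,\qquad \CV_W=(k_z-k_x)^{-1/2}.
\end{equation}
We say that $X\ge0$ has \emph{L\'evy density} $\nu$ if
$-\log\E e^{-\alpha X}=\int_0^\infty(1-e^{-\alpha t})\nu(t)\,dt$. The
L\'evy density of $\tau_W$ is $u\,e^{-t/2}/\sqrt{2\pi t^3}$.

\section{The double-threshold DDM: Cumulants of decision time}

We next arrange known formulae in the forms that the proofs require.

\subsection{Conditional cumulants}

The law of $\tau_+$ is that of a variable $H(v,L)$ with
\begin{equation}\label{e.lt}
\E e^{-\alpha H(v,L)}=\frac{\sinh(\gamma v)}{\sinh v}\,
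\frac{\sinh L}{\sinh(\gamma L)},\qquad \gamma=\sqrt{1+2\alpha},
\end{equation}
and the law of $\tau_-$ is that of $H(u,L)$ \cite[Appendix~C]{SHS}. Every
statement about $\tau_+$ therefore gives one about $\tau_-$ on replacing
$\beta$ by $-\beta$. Differentiating the logarithm of \eqref{e.lt} gives
$\kappa_1=g(L)-g(v)$ and
\begin{equation}\label{e.rec}
\Eu\kappa_n=2n\kappa_n-\kappa_{n+1},\qquad\text{so that}\qquad
\Eu\log\frac{\kappa_2}{\kappa_1^2}
=\frac{\kappa_2}{\kappa_1}\Big(2-\frac{\kappa_1\kappa_3}{\kappa_2^2}\Big).
\end{equation}
It follows that $\kappa_n=\int_v^Lf_n(y)\,dy$, where
\begin{equation}\label{e.f}
f_1=g',\qquad f_2=g'-yg'',\qquad f_3=3g'-3yg''+y^2g'''.
\end{equation}

\subsection{The conditional L\'evy density}

Let $\Theta(y)=\sum_{j\ge1}e^{-j^2y}$. Insert Euler's product for $\sinh$
in \eqref{e.lt} and use
$\log(1+\alpha/\lambda)=\int_0^\infty(1-e^{-\alpha t})e^{-\lambda t}dt/t$.
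This shows that $H(v,L)$ has L\'evy density
\begin{equation}\label{e.levy}
\frac{e^{-t/2}}{t}\Big[\Theta\Big(\frac{\pi^2t}{2L^2}\Big)
-\Theta\Big(\frac{\pi^2t}{2v^2}\Big)\Big].
\end{equation}
Representations of this kind are classical; see \cite{Kent,BPY}.

\subsection{Error rate, unconditional mean and variance}

Write $p$ for the error rate, $q=1-p$, and
$d=g(u)-g(v)=\E\tau_+-\E\tau_-$. The usual formula for the error rate
gives
\begin{equation}\label{e.pq}
q=\frac{1-e^{-2v}}{1-e^{-2L}},\qquad
\frac qp=\frac{e^L\sinh v}{\sinh u}=\frac{v\,\varphi(u)}{u\,\varphi(-v)},
\qquad \Eu q=pq\,\ell,
\end{equation}
where $\ell=L-d=\varphi(v)-\varphi(-u)>0$. The normalized displacement $X$
at time $\tau$ equals $u$ or $-v$. Wald's identities state that
$\E X=\E\tau=\E(X-\tau)^2$. Since $\Var X=L^2pq$ and
$\mathrm{Cov}(X,\tau)=Lpqd$, we obtain
\begin{equation}\label{e.mV}
m:=\E\tau=uq-vp,\qquad V:=\Var\,\tau=m+Lpq\,(2d-L).
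\end{equation}

\section{Behavior of CVs}

We begin with conditional DTs, for which the starting point is
unrestricted.

\begin{prop}\label{p.cond}
\emph{Conditional CVs.} Let $k_z>0$ and $-1<\beta<1$.
\begin{itemize}
\item[(a)] $\CV_+<(k_z-k_x)^{-1/2}$.
\item[(b)] $\Skew_+>\frac{15}{7}\CV_+$, and no larger constant is valid
for all $k_z$ and $\beta$.
\item[(c)] $\CV_+$ is strictly decreasing in $k_z$ at fixed $\beta$, and
strictly increasing in $\beta$ at fixed $k_z$.
\end{itemize}
\end{prop}

The proof is in Appendix~\ref{a.cond}. When $\beta=0$, the variables
$\tau$ and $\tau_\pm$ share one law, so (a) and (c) contain the bound and
the monotonicity of \cite{SHS}. Part (c) also shows that $\CV_+$ decreases
when only the threshold is raised, provided that $x_0\ge0$, because this
raises $k_z$ and does not raise $\beta$. The non-monotone dependence of
$\CV_+$ on $z$ observed in \cite{SHS} can thus occur only for $x_0<0$.

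Pooling correct responses and errors changes the picture, and each of
the two properties can then fail.

\begin{prop}\label{p.unc}
\emph{Unconditional CVs.} Fix $\beta\in(-1,1)$.
\begin{itemize}
\item[(a)] If $\beta\le0$, then $\CV$ is strictly decreasing in $k_z$ on
$(0,\infty)$. If $\beta>0$, it is strictly increasing for small $k_z$.
\item[(b)] The bound $\CV<(k_z-k_x)^{-1/2}$ holds if and only if
\[
\Psi(u,v):=u+v-1-2g(u)+2g(v)+\frac{\varphi(-v)}{\varphi(u)}>0 .
\]
The function $\Psi$ is strictly increasing in $v$. The bound holds for all
$k_z>0$ if $\beta\ge-1/3$, and it fails for all large $k_z$ if
$\beta\le-1/2$.
\end{itemize}
\end{prop}

The proof is in Appendix~\ref{a.unc}. Part (a) uses a decomposition of
$\tau$ into the DT of an error and an independent delay that is incurred
only on correct trials.

\section{Behavior of normalized decision time distributions}

For positive variables with equal finite means, the convex order
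$X\cx Y$ means that $\E F(X)\le\E F(Y)$ for every convex $F$, the value
$+\infty$ being allowed. It is enough to test the functions
$F(x)=(x-c)_+$ \cite[Theorem~3.A.1]{SS}. Put
\[
T(k_z,\beta)=\tau_+/\E\tau_+ ,
\]
where $k_z=0$ refers to the model without drift. Comparing CVs amounts to
the single choice $F(x)=x^2$. The convex order also compares all
normalized moments of order greater than one or less than zero, the mean
absolute deviation, and the whole Lorenz curve.

\begin{prop}\label{p.cx}
\emph{Convex order.}
\begin{itemize}
\item[(a)] Fix $\beta\in(-1,1)$ and $k_0\ge0$. Then $T(k_z,\beta)$
decreases in convex order as $k_z$ increases over $[k_0,\infty)$ if and
only if, in the original time units,
\begin{equation}\label{e.crit}
\Big(\frac{a^2}{2\sigma^2}+\frac{\pi^2\sigma^2}{8z^2}\Big)\Var\,\tau_+
\le\E\tau_+\qquad\text{at }k_z=k_0 .
\end{equation}
For $k_0=0$ this condition is equivalent to
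\[
\beta\le\beta_c:=2\sqrt{15/\pi^2-1}-1=0.4419\ldots,
\]
and for $k_0\ge2.04$ it holds for every $\beta$.
\item[(b)] If $k_z>0$ and $\beta\ge-1/3$, then
$T(k_z,\beta)\cx\tau_W/\E\tau_W$. For each sufficiently large $k_z$ this
comparison fails when $\beta$ is close enough to $-1$.
\item[(c)] For each $k_z\ge0$, $T(k_z,\beta)$ increases in convex order
with $\beta\in(-1,1)$.
\end{itemize}
\end{prop}

The proof is in Appendix~\ref{a.cx}. The first factor in \eqref{e.crit}
is the exponential decay rate of the tail of $\tau_+$. The condition says
that the decay rate of the normalized variable $T$ has nonnegative
derivative with respect to $k_z^2$. Part (a) thus identifies the far tail
as the only obstruction to monotonicity. For $-1/3\le\beta\le\beta_c$,
both conclusions of \cite[Proposition~5.1]{SHS} hold in convex order.
This range includes the unconditional DT with $x_0=0$.

\section{Conclusion}

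Table~\ref{t.sum} shows how far the two properties of the unbiased model
extend. Proposition~\ref{p.cond}(b) adds a prediction that involves no
parameters: for either response, the pure DDM cannot produce DTs with a
skewness-to-CV ratio of $15/7$ or less.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Decreasing for all $k_z>0$} & \textbf{Wald bound}\\
\hline
$\CV_+$ & every $\beta$ & every $\beta$\\
\hline
$\CV$ & iff $\beta\le0$ & iff $\Psi>0$; true for $\beta\ge-1/3$\\
\hline
$\tau_+/\E\tau_+$ in convex order & iff $\beta\le\beta_c$
 & true for $\beta\ge-1/3$\\
\hline
\end{tabular}
\caption{Summary of results, with $\beta=x_0/z$. The proposition of
\cite{SHS} is the case $\beta=0$ of the first two rows.}
\label{t.sum}
\end{table}

We do not claim that the value $-1/3$ is optimal in either place where it
appears. We have also not treated the convex order of unconditional DTs
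with $x_0\ne0$, or models with trial-to-trial variability.

\section*{Appendices}
\appendix

\section{Auxiliary functions}\label{a.aux}

Put $\psi_i(x)=x^ie^{-x}$ and
\[
J(y)=-y\Theta'(y)=\sum_{j\ge1}\psi_1(j^2y),\qquad
\eta(y)=-\frac{yJ'(y)}{J(y)},\qquad S(y)=4\sqrt{y/\pi}\,J(y).
\]
For large arguments we use the series for $\Theta$ directly. For small
arguments we use Jacobi's identity
\begin{equation}\label{e.jac}
\Theta(y)+\frac12=\sqrt{\frac\pi y}\Big(\frac12+\sum_{n\ge1}e^{-w_n}\Big),
\qquad w_n=\frac{\pi^2n^2}{y}.
\end{equation}
This division is a standard device; see \cite{FS} for related
monotonicity properties of theta functions. The decimal bounds on series
below are obtained by summing the terms of index at most five. The
remaining terms total less than $10^{-5}$ in each case.

Let $X_y$ take the value $j^2y$, $j\ge1$, with probability proportional to
$j^2e^{-j^2y}$.

\begin{lem}\label{l.theta}
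We have $S''<0$ on $(0,8/3]$. For $y\ge3/2$ we have
$0\le\E X_y-y<0.21$ and $\Var X_y<0.91$. On $(0,\infty)$ the function
$\eta$ is strictly increasing and exceeds $1/2$.
\end{lem}

\begin{proof}
By \eqref{e.jac}, $S=1-2\sum(2w_n-1)e^{-w_n}$, so
\[
yS'=-2\sum w_n(2w_n-3)e^{-w_n},\qquad
y^2S''=-2\sum w_n(2w_n^2-9w_n+6)e^{-w_n}.
\]
For $y\le8/3$ we have $w_n\ge3\pi^2/8>(9+\sqrt{33})/4$, and both
expressions are negative. Hence $\eta=\frac12+y(-S')/S$ exceeds $1/2$ and
increases strictly on this interval.

For $y\ge3/2$,
\[
\E(X_y-y)^i\le\sum_{j\ge2}j^2\psi_i\big((j^2-1)y\big),\qquad i=1,2.
\]
These sums decrease with $y$. At $y=3/2$ they are less than $0.21$ and
$0.91$ respectively. Finally $\eta=\E X_y-1$, so
$y\eta'=\E X_y-\Var X_y>0$ for $y\ge3/2$.
\end{proof}

\begin{lem}\label{l.g}
Let $\mu=f_2/f_1$. The following hold on $(0,\infty)$.
\begin{itemize}
\item[(i)] $\varepsilon=1-g'$ decreases strictly from $1$ to $0$ and is
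log-concave.
\item[(ii)] Each $f_n$ is positive, $\mu$ is strictly increasing, and
$\mu<1$.
\item[(iii)] $\mu(y)/y^2$ and $g'(y)/y$ are decreasing, and
$g'(y)\le2y/3$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Integrating
$\tanh t-\tanh(t-y)=\tanh y\,[1-\tanh t\tanh(t-y)]$ over $t\in\mathbb R$
gives $2g(y)=\int[1-\tanh t\tanh(t-y)]\,dt$. Differentiation and a shift
of $t$ give
\[
\varepsilon(y)=\int_{\mathbb R}\frac{\sech^2t}{1+e^{2(t+y)}}\,dt .
\]
Thus $\varepsilon'=-g''<0$, $\varepsilon(0)=1$ and
$\varepsilon(\infty)=0$. The integrand is log-concave in $(t,y)$, and
marginals of log-concave functions are log-concave \cite{Pre}.

(ii) The $n$th cumulant is the $n$th moment of the L\'evy density, so
\eqref{e.levy} gives
\begin{equation}\label{e.fint}
f_n(y)=\frac2y\int_0^\infty t^{n-1}e^{-t/2}
J\Big(\frac{\pi^2t}{2y^2}\Big)dt>0 .
\end{equation}
Hence $\mu(y)$ is the mean of the density proportional to
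$e^{-t/2}J(\pi^2t/2y^2)$. The derivative $\mu'(y)$ is the covariance,
under that density, of $t$ and $(2/y)\eta(\pi^2t/2y^2)$. It is positive by
Lemma~\ref{l.theta}. Also $\mu=1-yg''/g'<1$.

(iii) Substitute $t=y^2s$ in \eqref{e.fint}. Then $g'(y)/y$ is twice the
total mass of the measure $e^{-y^2s/2}J(\pi^2s/2)\,ds$, and $\mu(y)/y^2$
is its normalized first moment. Both decrease with $y$. Lastly,
$g'(y)/y\to2/3$ as $y\to0$.
\end{proof}

\section{Proof of Proposition~\ref{p.cond}}\label{a.cond}

\paragraph{Part (a).}
From \eqref{e.f} and an integration by parts,
\[
\kappa_1=u-\int_v^L\varepsilon,\qquad
\kappa_2=2\kappa_1-u+L\varepsilon(L)-v\varepsilon(v).
\]
Jensen's inequality and the log-concavity of $\varepsilon$ give
$\int_v^L\varepsilon\ge u\sqrt{\varepsilon(v)\varepsilon(L)}$. Therefore
\begin{align*}
\kappa_1^2-u\kappa_2
&=\Big(\int_v^L\varepsilon\Big)^2-u\,[L\varepsilon(L)-v\varepsilon(v)]\\
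&\ge uvL\,\varepsilon(v)\varepsilon(L)
\Big[\frac{1/\varepsilon(L)-1}{L}-\frac{1/\varepsilon(v)-1}{v}\Big].
\end{align*}
The function $1/\varepsilon$ is log-convex and strictly increasing, hence
strictly convex, and it equals $1$ at the origin. The last bracket is
therefore positive, and $\CV_+^2<1/u$.

\paragraph{Part (b).}
We first prove the pointwise inequality
\begin{equation}\label{e.point}
7f_1f_3>15f_2^2\qquad(y>0).
\end{equation}
Using $yg'=g-h$ and $yh'=2h(1-g)$, we find
\[
yf_1=g-h,\qquad yf_2=g+h-2gh,\qquad yf_3=3g+3h-4g^2h-2h^2 .
\]
With $x=2y$ it follows that $16\sinh^6y\,(7f_1f_3-15f_2^2)$ equals
\begin{align*}
Z(x)={}&3\cosh3x+(30x^2-6)\cosh2x-(7x^3+30x)\sinh2x\\
&-(16x^4+72x^2+3)\cosh x+(32x^3+60x)\sinh x-2x^4+42x^2+6 .
\end{align*}
Write $Z=\sum_{n\text{ even}}Z_nx^n/n!$. For $n\ge6$,
\[
Z_n=3^{n+1}-2^{n-3}P(n)-R(n),
\]
where
\[
P(n)=7n^3-81n^2+194n+48,\qquad R(n)=16n^4-128n^3+344n^2-292n+3 .
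\]
For $n=0,2,4$ one adds $6$, $84$ and $-48$ respectively. The values
\[
\begin{array}{c|rrrrrrr}
n&0&2&4&6&8&10&12\\ \hline
P(n)&48&168&-24&-192&0&888&2808\\
R(n)&3&27&243&3723&19683&63483&156627
\end{array}
\]
show that $Z_n=0$ for $n\le12$.

Now let $n=12+k$ with $k\ge0$. Comparing coefficients in
\[
P(n)=2808+1274k+171k^2+7k^3,\qquad P(n+2)=6096+2042k+213k^2+7k^3
\]
gives $4P(n+2)<9P(n)$. Also $16n^4/3<R(n)<16n^4$, so
$R(n+2)<3(7/6)^4R(n)<9R(n)$. Hence $Z_{n+2}>9Z_n$. Thus $Z_n>0$ for all
even $n\ge14$, which proves \eqref{e.point}.

By the Cauchy--Schwarz inequality,
\begin{equation}\label{e.cs}
\kappa_1\kappa_3\ge\Big(\int_v^L\sqrt{f_1f_3}\Big)^2>\frac{15}7\kappa_2^2 .
\end{equation}
As $v\to L$, the ratio $\kappa_1\kappa_3/\kappa_2^2$ tends to
$f_1f_3/f_2^2$ evaluated at $L$. As $y\to0$ we have $f_1\sim2y/3$,
$f_2\sim8y^3/45$ and $f_3\sim32y^5/315$, so $f_1f_3/f_2^2\to15/7$. The
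constant is therefore optimal.

\paragraph{Part (c).}
Monotonicity in $k_z$ follows from \eqref{e.rec} and \eqref{e.cs}. At
fixed $L$,
\[
\partial_v\log\CV_+^2=\frac{f_1(v)}{\kappa_2}
\Big(\frac{2\kappa_2}{\kappa_1}-\mu(v)\Big).
\]
This is positive because $\kappa_2/\kappa_1$ is a weighted average over
$[v,L]$ of the positive increasing function $\mu$. \hfill$\Box$

\section{Proof of Proposition~\ref{p.unc}}\label{a.unc}

\paragraph{Part (a), $\beta\le0$.}
The case $\beta=0$ is contained in Proposition~\ref{p.cond}, so assume
$u>v$. By \eqref{e.lt}, $H(v,L)$ is an independent sum of $H(v,u)$ and
$H(u,L)$. Thus $\tau$ has the law of
\[
H(u,L)+I\cdot H(v,u),
\]
where the three variables are independent and $I$ is Bernoulli with
mean~$q$.

The means of $H(u,L)$ and $H(v,u)$ are $m_-=\E\tau_-$ and $d$, and we put
$m_+=m_-+d$. Let $\mu_1$ and $\mu_2$ be their respective variance-to-mean
ratios, and let $\delta=\mu_1-\mu_2$. By Lemma~\ref{l.g}(ii),
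$0<\mu_2<\mu(u)<\mu_1<1$. We have
\[
m=m_-+qd,\qquad V=V_0+pqd^2,\qquad
V_0:=\mu_1m_-+q\mu_2d=\mu_2m+\delta m_- .
\]

First apply $\Eu$ to $V/m^2$ with $q$ held fixed. The quantities $m$ and
$V_0$ are the integrals of $f_1$ and $f_2$ against the weight equal to $q$
on $[v,u]$ and to $1$ on $[u,L]$. Eqns.~\eqref{e.rec} and \eqref{e.cs}
remain valid for these weighted integrals, so $V_0/m^2$ contributes a
negative term. By \eqref{e.rec},
$\Eu\log(d/m)=V_0/m-\mu_2=\delta m_-/m$. Hence $pqd^2/m^2$ contributes
$2pqd^2\delta m_-/m^3$.

Next, the derivative with respect to $q=1-p$ satisfies
\[
m^3\,\partial_q\frac V{m^2}=d\,\big[(\mu_2+(p-q)d)\,m-2V\big]
=-d\,\big[\mu_2m+2\delta m_-+d\,(qm_+-pm_-)\big].
\]
We add the contributions, using $\Eu q=pq\ell$ and $m\ge m_-$. With
$\zeta=d/\ell$ the result is
\[
\Eu\,\CV^2<-\frac{pq\,\ell\,d\,m_-}{m^3}\,\Gamma,\qquad
\Gamma:=\mu_2+2\delta(1-\zeta)+d\Big(\frac{qm_+}{m_-}-p\Big).
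\]
It remains to show that $\Gamma>0$. Lemma~\ref{l.g}(iii) gives
\begin{equation}\label{e.dbd}
d\le\frac{u^2-v^2}3<\frac{Lu}3,\qquad
\frac{m_+}{m_-}\ge\frac{L^2-v^2}{L^2-u^2}>\frac u{2v}.
\end{equation}
Combining the second inequality with \eqref{e.pq}, we get
\begin{equation}\label{e.ratio}
\frac{qm_+}{pm_-}>\frac{\varphi(u)}{2\varphi(-v)}>\frac{1+u}2 .
\end{equation}

\emph{Case 1: $u\le1$.} Here $d<L/3$, so $\zeta<1/2$. By \eqref{e.ratio}
the last term of $\Gamma$ exceeds $-d/2$. Lemma~\ref{l.g}(iii) now gives
\[
\Gamma>\mu_1-d/2>\mu(u)-u^2/6\ge u^2\big(\mu(1)-1/6\big)>0,
\]
since $\mu(1)=0.230\ldots$

\emph{Case 2: $u>1$ and $\zeta\le1$.} By \eqref{e.ratio} all three terms
of $\Gamma$ are nonnegative, and $\mu_2>0$.

\emph{Case 3: $\zeta>1$.} Here $d>L/2$, so $u>3/2$ by \eqref{e.dbd}. Then
$\varphi(-u)<3/(e^3-1)<1/6$, and so $\ell\ge\frac56\varphi(v)\ge\frac56$.
Moreover $q\ge1-e^{-2v}=2v/\varphi(v)$, and $m_-\le v$ because $g'<1$.
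Hence
\[
d\Big(\frac{qm_+}{m_-}-p\Big)\ge d\Big(\frac{2d}{\varphi(v)}-1\Big)
\ge\frac{5\zeta}6\Big(\frac{5\zeta}3-1\Big)>\frac{5\zeta}9 .
\]
On the other hand $f_1-f_2=yg''=-h'$, so
\[
\delta d<(1-\mu_2)d=\varphi(v)\varphi(-v)-\varphi(u)\varphi(-u)
\le\varphi(v)-\varphi(-u)=\ell .
\]
Thus $2\delta(\zeta-1)<2(1-1/\zeta)\le\zeta/2$, and again $\Gamma>0$.

\paragraph{Part (a), $\beta>0$.}
Use the original time units with $z=\sigma=1$, so that $a=k_z$ and
$x_0=\beta$. As functions of $\beta$, the mean and variance vanish at
$\pm1$ and solve the backward equations
\[
\tfrac12m''+am'=-1,\qquad \tfrac12V''+aV'=-(m')^2 .
\]
The solutions are analytic in $a$. Solving to first order gives
\begin{align*}
m&=(1-\beta^2)\big[1-\tfrac23a\beta\big]+O(a^2),\\
V&=(1-\beta^2)\big[\tfrac23(1+\beta^2)
-\tfrac8{45}a\beta(1+6\beta^2)\big]+O(a^2).
\end{align*}
Consequently
\[
\frac{\partial}{\partial k_z}\log\CV^2\Big|_{k_z=0}
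=\frac{4\beta(4-\beta^2)}{15(1+\beta^2)}>0 .
\]

\paragraph{Part (b).}
Eqns.~\eqref{e.pq} and \eqref{e.mV}, together with $m-u=-Lp$, give
\[
\frac{m^2}u-V=Lpq\Big(L-2d-1+\frac{vp}{uq}\Big)=Lpq\,\Psi(u,v).
\]
This proves the criterion. Further,
$\partial_v\Psi=1+2g'(v)-\varepsilon(v)/\varphi(u)>0$.

The condition $\beta\ge-1/3$ means $v\ge u/2$. It therefore suffices to
prove the positivity of
\[
\Psi(2v,v)=3v-1+e^{-3v}\cosh v-2v\tanh v .
\]
This is clear for $v\ge1$. For $v<1$, the inequality
$e^{-t}\ge(2-t)/(2+t)$ with $t=3v$ gives
\[
\Psi(2v,v)\ge\frac{v}{2+3v}\,\big[9v-(4+6v)\tanh v\big].
\]
The bracket is positive because $\tanh v<\min(v,5/6)$.

Finally, $\Psi=3v-u-1+o(1)$ as $k_z\to\infty$ at fixed $\beta$, and
$\beta\le-1/2$ means $u\ge3v$. \hfill$\Box$

\section{Proof of Proposition~\ref{p.cx}}\label{a.cx}

In this appendix time is measured in units of $8z^2/(\pi^2\sigma^2)$. Put
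\[
\theta=\frac{4k_z^2}{\pi^2},\qquad b=\frac4{(1+\beta)^2}>1,\qquad
K(s)=\Theta(s)-\Theta(bs).
\]
By \eqref{e.levy}, $\tau_+$ has L\'evy density $e^{-\theta s}K(s)/s$. This
remains true for $\theta=0$ by continuity. The first three cumulants are
$M$, $-M'$ and $M''$, where
$M(\theta)=\int_0^\infty e^{-\theta s}K(s)\,ds$. Hence $T$ has L\'evy
density $n(t)/t$, where
\begin{equation}\label{e.n}
n(t)=e^{-\theta Mt}K(Mt)
\end{equation}
is a probability density on $(0,\infty)$.

\subsection{A comparison principle}

The next lemma is a form of a known method of comparing infinitely
divisible laws through their L\'evy measures; see \cite{BR}.

\begin{lem}\label{l.cx}
For $i=0,1$ let $Y_i$ have L\'evy density $n_i(t)/t$, where $n_i$ is a
probability density. If $\int_t^\infty n_0\le\int_t^\infty n_1$ for all
$t$, then $Y_0\cx Y_1$.
\end{lem}

\begin{proof}
Both means equal $1$. Let $Y_w$ have L\'evy density
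$[(1-w)n_0(t)+wn_1(t)]/t$, and let $F(x)=(x-c)_+$. Then
\[
\E F(Y_1)-\E F(Y_0)=\int_0^1\!\!\int_0^\infty
\E\Big[\frac{F(Y_w+t)-F(Y_w)}t\Big]\,(n_1-n_0)(t)\,dt\,dw .
\]
When the L\'evy densities are restricted to $t>t_0>0$, this follows by
differentiating the compound Poisson series in $w$. Since $F$ is
Lipschitz, dominated convergence lets us send $t_0\to0$. The difference
quotient is nondecreasing in $t$, so the inner integral is nonnegative.
\end{proof}

\subsection{The shape of $K$}

For $0<s<r\le\infty$ and $i=0,1,2$, define
\[
\Delta_i=\sum_{j\ge1}\big[\psi_i(j^2s)-\psi_i(j^2r)\big],\qquad
G_i=\sum_{j\ge1}\big[\psi_i(j^2s-s)-\psi_i(j^2r-s)\big],
\]
and let $\rho(s,r)=\Delta_1/\Delta_0$. This ratio is the average of $\eta$
over $[s,r]$ with weight $J(y)/y$. By Lemma~\ref{l.theta}, $\rho$ exceeds
$1/2$ and is strictly increasing in each argument. For $r=bs$,
\begin{equation}\label{e.logK}
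-\frac{sK'}K=\rho=s+\frac{G_1}{G_0},\qquad
s^2(\log K)''=\frac{\Delta_2}{\Delta_0}-\rho^2
=\frac{G_2}{G_0}-\Big(\frac{G_1}{G_0}\Big)^2 .
\end{equation}

\begin{lem}\label{l.one}
Let $b>1$ and $\omega=-K'/K$. If $\omega(s)\ge1$, then $\omega'(s)<0$.
\end{lem}

\begin{proof}
Put $r=bs$. We must show that $\rho\ge s$ implies $(\log K)''>0$.

\emph{Case 1: $s\le3/4$.} Here
$1/2<\rho<\rho(3/4,\infty)=0.977\ldots<1$. Put
\[
\chi(x)=(2x-1)(x-1)e^{-x},\qquad B(y)=\sum_{j\ge1}\chi(j^2y).
\]
We claim that $B(s)>B(r)$, that is, $2\Delta_2-3\Delta_1+\Delta_0>0$. This
gives $\Delta_2/\Delta_0>(3\rho-1)/2>\rho^2$, as required.

Since $B=2y^2\Theta''+3y\Theta'+\Theta$, Eqn.~\eqref{e.jac} gives
$B+\frac12=\sqrt{\pi/y}\,\big(\frac12+\sum\chi(w_n)\big)$. Hence
\[
-yB'(y)=\sqrt{\frac\pi y}\,\Big(\frac14+\sum_{n\ge1}
\big[\tfrac12\chi(w_n)+w_n\chi'(w_n)\big]\Big),\qquad
\chi'(x)=-(2x^2-7x+4)e^{-x}.
\]
For $y\le1$ we have $w_n>9n^2$, and the sum exceeds
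$-2\sum w_n^3e^{-w_n}>-0.19$. So $B$ decreases strictly on $(0,1]$.

On $[1,\infty)$ the function $\chi$ increases up to
$x=(7+\sqrt{17})/4=2.78\ldots$ and then decreases. In particular
$\sum_{j\ge2}\chi(j^2y)$ decreases for $y\ge1$. Evaluation at the
endpoints, and at the maximum of $\chi$, gives these upper bounds:
\[
\begin{array}{c|ccccc}
y\in&[1,1.25]&[1.25,1.6]&[1.6,2]&[2,2.4]&[2.4,\infty)\\ \hline
\chi(y)&0.108&0.267&0.407&0.483&0.504\\
\sum_{j\ge2}\chi(j^2y)&0.402&0.246&0.107&0.036&0.011
\end{array}
\]
Thus $B<0.52$ on $[1,\infty)$, whereas $B(s)\ge B(3/4)=0.524\ldots$ The
claim follows.

\emph{Case 2: $s>3/4$.} Let $A(s)=\sum_{j\ge2}\psi_1((j^2-1)s)$. Both
$A(s)$ and $A(s)/\psi_1(5s/4)$ decrease on $[3/4,\infty)$, and
$A(3/4)<0.26<\psi_1(15/16)$. For $r=9s/4$ we therefore have
$G_1<A(s)-\psi_1(5s/4)<0$, that is, $\rho(s,9s/4)<s$. So the hypothesis
$\rho\ge s$ forces $b>9/4$. It also gives
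\begin{equation}\label{e.small}
0\le G_1/G_0<\rho(s,\infty)-s<A(s)<0.26 .
\end{equation}

Let $N(x)$ be the number of $j\ge1$ with $(j^2-1)s\le x<(bj^2-1)s$, so
that $G_i=-\int_0^\infty N\psi_i'\,dx$. We have $N=1$ on $[0,s]$ and
$N\le1$ on $[0,3s)$. We also have $N\ge1$ on $[3s,\infty)$, because
$bj^2>(j+1)^2$ for $j\ge2$. Set
\[
\xi=3s,\qquad \xi'=1-\frac1{\xi-1},\qquad C=\xi\xi' .
\]
Then $0<\xi'\le(\xi-1)/4<s$, $C\ge9/20$ and $\xi+\xi'=2+C$. The function
\[
-\psi_2'(x)+C\psi_1'(x)=(x-\xi)(x-\xi')e^{-x}
\]
has integral zero over $(0,\infty)$. Hence
\[
G_2-CG_1=\int_0^\infty\big(N(x)-1\big)(x-\xi)(x-\xi')e^{-x}\,dx .
\]
The integrand is nonnegative everywhere, and it is positive for large $x$
because $N(x)\to\infty$. With \eqref{e.small} this yields
$G_2/G_0>CG_1/G_0\ge(G_1/G_0)^2$.
\end{proof}

\begin{lem}\label{l.two}
If $1<b\le9$, then $\sqrt s\,K(s)$ is log-concave on $(0,\infty)$.
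\end{lem}

\begin{proof}
Fix $s$ and put $r=bs\le9s$. We must show that $s^2(\log K)''\le1/2$. A
sufficient condition is $(\sqrt s\,K)''\le0$ at this point. The following
four cases cover all possibilities.

\emph{Case 1: $r\le8/3$.} We have
\begin{equation}\label{e.mix}
\sqrt s\,K(s)=\frac{\sqrt\pi}4\int_1^bS(ys)\,y^{-3/2}\,dy ,
\end{equation}
whose second derivative is negative by Lemma~\ref{l.theta}.

\emph{Case 2: $r>8/3$ and $s\le5/9$.} Then $r\le5$. We have
$s^{3/2}(\sqrt s\,K)''=U(s)-U(r)$, where by \eqref{e.jac}
\[
U(y):=\sum_{j\ge1}\big(j^4y^2-j^2y-\tfrac14\big)e^{-j^2y}
=\frac18+\sqrt{\frac\pi y}\sum_{n\ge1}(w_n^2-2w_n)e^{-w_n}.
\]
At $y=s$ we have $w_n>17n^2$, so
$U(s)<\frac18+\sum w_n^{5/2}e^{-w_n}<0.126$. The first series gives
$U(r)>(r^2-r-\frac14)e^{-r}$. On $[8/3,5]$ this lower bound is smallest at
$r=5$, where it exceeds $0.133$. Hence $U(s)<U(r)$.

\emph{Case 3: $s>5/9$ and $r-s\ge7/6$.} Put
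$\chi_0(x)=(x^2-\frac12)e^{-x}$. On $[0,\infty)$ this function rises to a
maximum below $0.482$ at $x=1+\sqrt{3/2}$, and then decreases to zero.
Since $\chi_0(j^2r-s)>0$ for $j\ge2$,
\[
G_2-\tfrac12G_0<-\tfrac12+\chi_0(3s)+\big[\chi_0(8s)-\chi_0(r-s)\big]
+\sum_{j\ge4}\chi_0\big((j^2-1)s\big).
\]
The bracket is nonpositive, because $7/6\le r-s\le8s$ and
$\chi_0(7/6)>0.26>\chi_0(40/9)>\chi_0(8s)$. The last sum is at most its
value at $s=5/9$, which is below $0.017$. So $G_2/G_0<1/2$, and
\eqref{e.logK} applies.

\emph{Case 4: $r>8/3$ and $r-s<7/6$.} Then $s>3/2$. Draw $y\in[s,r]$ with
density proportional to $J(y)/y$, and given $y$ let $X$ have the law of
$X_y$. Then
\[
\E F(X)=\frac1{\Delta_0}\sum_{j\ge1}\int_{j^2s}^{j^2r}F(x)e^{-x}\,dx,
\qquad\text{so}\qquad \Var X=1+\frac{\Delta_2}{\Delta_0}-\rho^2 .
\]
By Lemma~\ref{l.theta} the conditional variance of $X$ is below $0.91$,
and its conditional mean lies in an interval of length $7/6+0.21$. Hence
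$\Var X<0.91+(7/6+0.21)^2/4<3/2$, and \eqref{e.logK} applies again.
\end{proof}

\subsection{Completion of the proof}

\paragraph{Part (a).}
Put $c(\theta)=-M/M'-\theta$. In the present units the first factor in
\eqref{e.crit} is $\theta+1$. So \eqref{e.crit} states that
$c(\theta_0)\ge1$, where $\theta_0=4k_0^2/\pi^2$. By
Proposition~\ref{p.cond}(b),
\begin{equation}\label{e.cprime}
c'(\theta)=\frac{MM''}{(M')^2}-2>\frac17\qquad(\theta>0).
\end{equation}

Suppose that $c(\theta_0)\ge1$. Then $c(\theta)\ge1$ for all
$\theta\ge\theta_0$. Differentiating \eqref{e.n} gives
\[
\partial_\theta\log n(t)=-M't\,\big[\omega(Mt)-c(\theta)\big].
\]
By Lemma~\ref{l.one}, $\omega'$ is negative wherever $\omega=c(\theta)$.
So $\partial_\theta n(t)$ changes sign at most once as $t$ increases, and
only from positive to negative. Its integral is zero. (We may
differentiate under the integral because $K$ and $sK'$ are $O(s^{-1/2})$
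at the origin and decay exponentially at infinity.) Hence
$\partial_\theta\int_t^\infty n\le0$ for every $t$, and
Lemma~\ref{l.cx} gives monotonicity in convex order.

Suppose instead that $c(\theta_0)<1$. Then
$[(\theta+1)M]'=-M'\,(c-1)$ is negative at $\theta_0$. Since
$K(s)\sim e^{-s}$ as $s\to\infty$, the moment $\E e^{\alpha T}$ is finite
exactly when $\alpha<(\theta+1)M(\theta)$. For $\theta$ slightly above
$\theta_0$, some exponential moment is therefore infinite at $\theta$ and
finite at $\theta_0$. So monotonicity fails.

At $\theta=0$ we have $M=\frac{\pi^2}6(1-b^{-1})$ and
$-M'=\frac{\pi^4}{90}(1-b^{-2})$. Thus
\[
c(0)=\frac{15}{\pi^2(1+b^{-1})},
\]
which is at least $1$ exactly when $\beta\le\beta_c$. For every $\beta$,
\eqref{e.cprime} gives $c(\theta)>15/(2\pi^2)+\theta/7$. The right side is
at least $1$ once $4k_z^2\ge7(\pi^2-15/2)$, and this holds for
$k_z\ge2.04$.

\paragraph{Part (b).}
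In the present units $\tau_W$ has L\'evy density $e^{-\theta s}K_W(s)/s$,
where $K_W(s)=\frac12(1-b^{-1/2})\sqrt{\pi/s}$. Its mean $M_W$ exceeds $M$
because $g'<1$. The condition $\beta\ge-1/3$ means $b\le9$. So $Q=K/K_W$
is log-concave by Lemma~\ref{l.two}, and $Q(0+)=1$ by \eqref{e.mix}.
Define $n_W$ from $K_W$ and $M_W$ as in \eqref{e.n}. Then
\[
\frac{n(t)}{n_W(t)}=\sqrt{\frac{M_W}M}\;e^{\theta(M_W-M)t}\,Q(Mt)
\]
is log-concave and exceeds $1$ near $t=0$. Both densities have mass one,
so $n-n_W$ changes sign exactly once, from positive to negative.
Lemma~\ref{l.cx} gives $T\cx\tau_W/\E\tau_W$.

For the assertion about $\beta$ near $-1$, fix $\alpha>3$, take $L$ large,
and let $v\to0$ in \eqref{e.lt}. The difference
$\log\E e^{\alpha T}-\log\E e^{\alpha\tau_W/\E\tau_W}$ converges. Up to an
error exponentially small in $L$, its limit is
\[
L\sqrt{1-\frac{2\alpha}L}-L\sqrt{1-\frac{2\alpha}{L-1}}
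+\frac12\log\Big(1-\frac{2\alpha}{L-1}\Big)
=\frac{\alpha^2(\alpha-3)}{6L^3}+O(L^{-4}).
\]
This is positive for large $L$. For such $L$, the convex function
$e^{\alpha x}$ violates the comparison when $v$ is small.

\paragraph{Part (c).}
Increasing $\beta$ replaces $b$ by some $\tilde b<b$, and $K$, $M$ by
$\tilde K<K$, $\tilde M<M$. By \eqref{e.logK},
\[
s\,\big(\log(\tilde K/K)\big)'=\rho(s,bs)-\rho(s,\tilde bs)>0 .
\]
So the density $e^{-\theta s}\tilde K/\tilde M$ dominates $e^{-\theta s}K/M$
in likelihood ratio, and hence stochastically. Dividing the two
variables by $\tilde M$ and $M$ respectively preserves the stochastic
order, because $\tilde M<M$. The resulting densities are those of
\eqref{e.n}, and Lemma~\ref{l.cx} completes the proof. \hfill$\Box$

\end{document}
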